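# Lower bounds on extended formulations for the Capacitated Rank Pricing Problem with envy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Capacitated Rank Pricing Problem (CRPP), a company prices $n$ products in limited supply for $N$ unit-demand customers who rank them. In the version with envy, a customer may be denied a preferred affordable product if it is sold out. We study the number of inequalities needed to describe the convex hull of the feasible price and purchase decisions, with arbitrary auxiliary variables. For fixed $n\ge 3$ and $N\to\infty$, we prove that the worst case lies between $N^{n-2-o(1)}$ and $O(N^{n+1})$. Enumerating the price vectors is therefore optimal up to an additive constant in the exponent. The lower bound is unconditional. It holds for lists of at most two products, and even for the convex hull of the optimal solutions alone. In contrast, $N^{(3n+1)/4+o(1)}$ inequalities always suffice in the envy-free version, and with unlimited supply the exponent is within $1/2$ of $n/2$. Hence envy strictly increases the worst-case exponent for every $n\ge10$.

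*Keywords:* Rank Pricing Problem, Envy, Extended Formulations, Extension Complexity, Integer Programming

## 1 Introduction

A theater typically sells a few categories of seats to a large audience. With $n$ categories and $N$ customers there are about $N^n$ relevant price vectors, too many to list even for moderate $n$. It is natural to ask how much of this enumeration a linear formulation can avoid.

The Rank Pricing Problem (RPP) is due to Rusmevichientong et al. [16]. Integer formulations were given by Calvete et al. [4] and, for rankings with ties, by Domínguez et al. [6]. Domínguez, Labbé and Marín [7] added capacities and distinguished an envy-free version from a version with envy. For the latter they proposed a three-index formulation (3ICM), a two-index formulation (2ICM) and several families of valid inequalities. They regard the envy version as the harder one, because it has more feasible solutions and the prices do not determine the allocation. Both versions contain the NP-hard RPP, however, so NP-hardness does not tell them apart.

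In this paper we separate them by their *extension complexity*, the smallest number of inequalities in a linear description with auxiliary variables. The polytopes that we compare lie in the space of the price and purchase variables of (2ICM). Table 1 gives our bounds.

| Version | Lower bound | Upper bound |
|---|---|---|
| Unlimited supply | $(n-1)/2$ | $(n+1)/2$ |
| Capacitated, envy-free | $(n-1)/2$ | $(3n+1)/4$ |
| Capacitated, with envy | $n-2$ | $n+1$ |

Table 1: Exponent of $N$ in the worst-case extension complexity, for fixed $n\ge3$

The study of extension complexity goes back to Yannakakis [20]. Fiorini et al. [8] and Rothvoss [15] proved exponential lower bounds for classical polytopes, and Cevallos et al. [5] carried such bounds over to mixed-integer formulations. Closer to our setting are the bounds for constraint satisfaction and correlation polytopes of Lee et al. [13], Kothari et al. [12] and Aboulker et al. [1]. For our purpose a bound of the form $N^{\Omega(n)}$ is not enough, since all three versions satisfy it. The separation depends on the constant in the exponent. Moreover, the direct embedding of a constraint satisfaction polytope uses one customer per pair of prices, and thus reaches only about $N^{n/2}$ price vectors. To our knowledge, no lower bounds on formulation size have been published for rank pricing problems.

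The bound $n-2$ rests on two results. First, rationing lets the purchase variables record the difference between any two prices with only linearly many customers. Second, the polytope of these differences has extension complexity close to its number of vertices. For the latter we use the hyperplane separation method (see [15]), with inequalities analogous to the parity inequalities of Göös et al. [9]. We also borrow from [10, 12] the idea of fixing the coordinates on which a rectangle is concentrated. The additional ingredient that gives the exponent is the rigidity of a planar configuration with prescribed directions (see Whiteley [19]).

The paper is organized as follows. Section 2 contains the notation and the main theorem, and Section 3 the upper bounds. Section 4 constructs the instances for the lower bounds. Section 5 analyzes the difference polytope, and Section 6 concludes.

## 2 Notation and problem description

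We follow the notation of [7]. Let $I=\{1,\dots,n\}$ be the set of products, with capacities $c_i\ge1$, and let $K$ be the set of customers, with $|K|\le N$. Customer $k$ strictly ranks a set $I^k\subseteq I$, and $j\preceq_k i$ means that $j=i$ or that he prefers $j$ to $i$. The distinct reservation prices for product $i$ are $b_i^m$, $m\in M_i=\{1,\dots,|M_i|\}$, in increasing order. That of customer $k$ has index $\sigma_i(k)$, and $M_i^k=\{1,\dots,\sigma_i(k)\}$.

The binary variable $v_i^m$ indicates that product $i$ has price $b_i^m$. Each product has at most one price, and a product without a price is not offered. The binary variable $x_i^k$ indicates that $k$ buys $i\in I^k$. A pair $(v,x)$ is *feasible with envy* if:

1. each customer buys at most one product, and can afford it;
2. at most $c_i$ copies of each product $i$ are sold;
3. whenever $k$ can afford $i\in I^k$ and $i$ is not sold out, $k$ buys some $j\preceq_k i$.

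It is *envy-free* if condition 3 also holds for the sold-out products. Let $P_E$ and $P_F$ be the convex hulls of these two sets of pairs. Let $P^*$ be the convex hull of the pairs of maximum revenue in the envy version. Supply is *unlimited* if $c_i>|K|$ for all $i$, and then $P_E=P_F$.

The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities describing a polyhedron that has $P$ as an affine image. Equations are not counted. We use three standard facts.

- **(F1)** Taking a face or an affine image does not increase extension complexity.
- **(F2)** (Balas [2]) For polytopes $P_j$, $\operatorname{xc}(\operatorname{conv}\bigcup_jP_j)\le\sum_j(\operatorname{xc}(P_j)+1)$.
- **(F3)** (Yannakakis [20]) The matrix of values of finitely many affine functions, nonnegative on $P$, at finitely many points of $P$ is a sum of at most $\operatorname{xc}(P)+1$ nonnegative rank-one matrices.

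Let $\Phi_E(n,N)$ and $\Phi_F(n,N)$ be the maxima of $\operatorname{xc}(P_E)$ and $\operatorname{xc}(P_F)$ over the instances with $n$ products and at most $N$ customers. Let $\Phi_U(n,N)$ be the maximum over those with unlimited supply. Throughout, $n$ is fixed and implicit constants may depend on it.

**Theorem 2.1.** *Fix $n\ge3$ and let $N\to\infty$. Then:*

*(a) $N^{n-2-o(1)}\le\Phi_E(n,N)\le O(N^{n+1})$. The lower bound also holds for $P^*$, on instances with equal capacities, a single budget per customer, and lists of at most two products that follow a common ranking.*

*(b) $N^{(n-1)/2-o(1)}\le\Phi_U(n,N)\le O(N^{(n+1)/2})$.*

*(c) $\Phi_U(n,N)\le\Phi_F(n,N)\le N^{(3n+1)/4+o(1)}$.*

Since $n-2>(3n+1)/4$ for $n\ge10$, the two capacitated versions have different exponents from ten products on.

## 3 Extended formulations for the three versions

### 3.1 The version with envy

**Proposition 3.1.** *Every instance satisfies $\operatorname{xc}(P_E)=O(N^{n+1})$.*

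*Proof.* Fix the prices and the set $U$ of offered products that sell out. There are at most $(2N+1)^n$ choices. After deleting the unaffordable purchases, the feasible allocations are the integer solutions of $x\ge0$ and

$$\sum_k x_i^k=c_i\quad (i\in U),\qquad \sum_k x_i^k\le c_i-1\quad (i\notin U),$$

$$\sum_i x_i^k\le1\quad(k\in K),\qquad \sum_{j\preceq_k i}x_j^k\ge1\quad (k\text{ can afford }i\notin U).$$

The supports of the product constraints form a laminar family, and so do those of the customer constraints. The incidence matrix of a union of two laminar families is totally unimodular [17, Chapter 41]. Hence this system of $O(N)$ inequalities defines an integral polytope, and (F2) applies. $\square$

### 3.2 Unlimited supply

In the rest of this section, $a_i\in\{1,\dots,|M_i|+1\}$ is the index of the price of $i$, where the last value means that $i$ is not offered. An interval of indices of product $i$ *splits* customer $k$ if $i\in I^k$ and the interval contains both $\sigma_i(k)$ and $\sigma_i(k)+1$. A *cell* is a product of $n$ intervals. The following is the partition of Overmars and Yap [14], adapted to our setting.

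**Proposition 3.2.** *The price vectors can be partitioned into $O(N^{n/2})$ cells so that, in each cell, every interval has at most $\sqrt N+1$ indices and every customer is split by at most one interval.*

*Proof.* We proceed recursively. Suppose that intervals have been chosen for products $1,\dots,i-1$, each splitting at most $\sqrt N$ customers. Sort the thresholds $\sigma_i(k)+1/2$ of product $i$, with multiplicity. Cut its range at every $\lceil\sqrt N\rceil$-th threshold, and also at the thresholds of all customers already split.

This gives at most $i\sqrt N+1$ intervals. Each splits at most $\sqrt N$ customers, none of whom was split before. Any two consecutive indices are separated by a threshold, so each interval has at most $\sqrt N+1$ indices. $\square$

**Proposition 3.3.** *With unlimited supply, $\operatorname{xc}(P_E)=O(N^{(n+1)/2})$.*

*Proof.* Within a cell, the favorite affordable product of each customer depends on at most one price. Hence $x$ is an affine function of $v$. The convex hull of the solutions in the cell is thus an affine image of a product of $n$ simplices, each with $O(\sqrt N)$ vertices. Now apply (F2). $\square$

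**Remark 3.4.** With unlimited supply, the revenue variables $z_i^k$ of (2ICM) can be included at a total size of $O(N^{n/2+2})$. In each cell, add

$$0\le y_i^{km}\le v_i^m,\qquad \sum_{m\in M_i^k}y_i^{km}=x_i^k,\qquad 0\le z_i^k\le\sum_{m\in M_i^k}b_i^my_i^{km}.$$

Given a fractional $v$, draw one uniform $\omega\in(0,1)$ and let every $a_i$ be the $\omega$-quantile of the distribution that $v$ defines for $i$. We check that the expected payment of $k$ for $i$ is the largest $z_i^k$ allowed above.

This is clear if $k$ never buys $i$ in the cell. If the purchase depends on $a_i$, then $y_i^{km}=v_i^m$ is forced, and it is again clear. Otherwise $i$ is affordable throughout the cell and the purchase is nondecreasing in $\omega$. It then takes place at the highest prices of $i$, which maximizes $\sum_mb_i^my_i^{km}$. Each $z_i^k$ can be lowered independently, so the description is exact.

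### 3.3 The envy-free version

We combine the partition with the meet-in-the-middle idea of Horowitz and Sahni [11] and a dyadic decomposition of dominance, as in Bentley [3].

**Proposition 3.5.** *Every instance satisfies $\operatorname{xc}(P_F)=O(N^{(3n+1)/4}\log^nN)$.*

*Proof.* We may assume $c_i\le N$. Fix a cell and divide the price vector into two halves $a',a''$ with at most $\lceil n/2\rceil$ coordinates each. Each half takes $O(N^{(n+1)/4})$ values. The choice of each customer depends on only one half. We can therefore write $(v,x)=\psi'(a')+\psi''(a'')$, and the demand for $i$ as $s_i'(a')+s_i''(a'')$, with both terms in $\{0,\dots,N\}$. The prices are feasible if and only if, for all $i$,

$$N+s_i'(a')<N+c_i+1-s_i''(a'').\tag{1}$$

Nonnegative integers satisfy $r'<r''$ if and only if $\lfloor r'/2^\ell\rfloor=2h$ and $\lfloor r''/2^\ell\rfloor=2h+1$ for some integers $\ell,h\ge0$. Prescribing a pair $(\ell_i,h_i)$ for each comparison (1) defines a product set $Y'\times Y''$ of feasible prices. These sets cover all feasible prices of the cell, and we discard the empty ones.

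The solutions in $Y'\times Y''$ have convex hull $\operatorname{conv}\psi'(Y')+\operatorname{conv}\psi''(Y'')$, whose extension complexity is at most $|Y'|+|Y''|$. Given the $\ell_i$, either half determines the $h_i$. Each half therefore occurs in $O(\log^nN)$ product sets. Summing over these sets and over the cells, (F2) gives the result. $\square$

## 4 Instances that require large formulations

Let $E$ be the set of pairs $ij$ with $1\le i<j\le n$. For a vector $a$ and $e=ij\in E$, write $\Delta_ea=a_i-a_j$.

**Definition 4.1.** For a prime $q$, the *difference polytope* $\mathrm{DP}(n,q)$ is the convex hull of the vectors

$$\big(\mathbf 1[\Delta_ea=r]\big)_{e\in E,\ r\in\mathbb Z_q},\qquad a\in\mathbb Z_q^n.$$

It has $q^{n-1}$ vertices. In Section 5 we prove the following.

**Theorem 4.2.** *For fixed $n\ge3$ and primes $q\to\infty$, $\operatorname{xc}(\mathrm{DP}(n,q))\ge q^{n-2}/(\log q)^{O(1)}$.*

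### 4.1 Recording price differences through rationing

Let $q>n$ be prime, and put

$$D=nq,\qquad c=n(D+1)+2D(n-1),\qquad b_0=ncD.$$

Every product has capacity $c$. There are two kinds of customers.

- For each product $i$ and each $m\in\{-D,\dots,D\}$, there are $n$ *loyal* customers who accept only $i$ and have budget $b_0+m$.
- For each $ij\in E$, there are $4D$ *flexible* customers $(ij,1),\dots,(ij,4D)$. They accept $i$ and $j$, prefer $i$, and have budget $b_0+D$.

The number of customers is $n^2(2D+1)+2n(n-1)D\le5n^3q$. We index the candidate prices by $m\in\{-D,\dots,D\}$, and write the price of an offered product as $b_0+a_i$, where $a_i=\sum_mm\,v_i^m$.

**Proposition 4.3.** *In this instance, $P^*$ is a face of $P_E$, and $\mathrm{DP}(n,q)$ is an affine image of a face of $P^*$.*

*Proof.* We first identify the optimal solutions. If some copy is unsold, the revenue is at most $(nc-1)(b_0+D)<ncb_0$.

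Suppose that all copies are sold. Exactly $n(D+1-a_i)$ loyal customers can afford $i$, so the number of customers who can afford some product is $nc-n\sum_ia_i$. Hence $\sum_ia_i\le0$, and the revenue is

$$ncb_0+c\sum_ia_i\le ncb_0.$$

Equality holds exactly when $\sum_ia_i=0$, and then everybody who can afford a product buys one.

In such a solution, let $2D+f_{ij}$ be the number of flexible customers of pair $ij$ who buy $i$, and put $f_{ji}=-f_{ij}$. Product $i$ sells $c$ copies if and only if

$$\sum_{j\ne i}f_{ij}=na_i.\tag{2}$$

For every $a\in\{-D,\dots,D\}^n$ with sum zero, the choice $f_{ij}=a_i-a_j$ lies in $[-2D,2D]$ and satisfies (2). It is feasible, since condition 3 is void when all products are sold out.

Thus the optimal revenue is $ncb_0$. The polytope $P^*$ is obtained by making $\sum_{i,k}x_i^k\le nc$ tight and then making $\sum_ia_i\le0$ tight, so it is a face.

Next, (2) and $\sum_ia_i=0$ give

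$$\sum_{ij\in E}\big(f_{ij}-(a_i-a_j)\big)^2=\sum_{ij\in E}f_{ij}^2-n\sum_ia_i^2.\tag{3}$$

This is Thomson's principle for electrical flows on the complete graph. Its right-hand side contains no product of two different prices, which allows us to linearize it. Define

$$g_{ij}(x)=4D^2+\sum_{h=1}^{4D}(2h-1-4D)\,x_i^{(ij,h)}.$$

The coefficients increase strictly with $h$, and the first $r$ of them add up to $r^2-4Dr$. Hence $g_{ij}(x)\ge f_{ij}^2$, with equality if and only if the buyers of $i$ are the first $2D+f_{ij}$ customers of the pair. By (3), the linear inequality

$$\sum_{ij\in E}g_{ij}(x)\ge n\sum_i\sum_mm^2v_i^m\tag{4}$$

is valid for $P^*$. The face where it is tight has exactly one vertex for each $a\in\{-D,\dots,D\}^n$ with sum zero. At this vertex,

$$x_i^{(ij,h)}=\mathbf 1[h\le2D+a_i-a_j].$$

With the conventions $x_i^{(ij,0)}=1$ and $x_i^{(ij,4D+1)}=0$, we obtain

$$\mathbf 1[a_i-a_j=r]=x_i^{(ij,2D+r)}-x_i^{(ij,2D+r+1)},\qquad |r|\le2D.$$

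Summing over the residue classes of $r$ modulo $q$ gives an affine map from the vertices of this face to those of $\mathrm{DP}(n,q)$.

The map is onto. Indeed, since $q>n$ is prime, any vector of $\mathbb Z_q^n$ can be shifted by a constant so that its sum is zero. Lift its first $n-1$ coordinates to $\{0,\dots,q-1\}$, and take the last one to be minus their sum. $\square$

**Example 4.4.** *Let $n=3$ and $a=(1,0,-1)$. The solutions of (2) are $(f_{12},f_{13},f_{23})=(1+r,2-r,1+r)$, and all the corresponding allocations yield the same revenue. Their sum of squares is $6+3r^2$, whereas the right-hand side of (4) is $6$. The face therefore retains only $r=0$, where the purchases display the three price differences.*

### 4.2 Consequences

*Proof of Theorem 2.1.* The upper bounds are Propositions 3.1, 3.3 and 3.5, and $\Phi_U\le\Phi_F$ holds by definition.

For the lower bound in (a), take the largest prime $q\le N/(5n^3)$. By Bertrand's postulate, $q=\Theta(N)$. Now combine Proposition 4.3, (F1) and Theorem 4.2.

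For the lower bound in (b), take a prime $q=\Theta(\sqrt N)$ with $\binom n2q^2\le N$. For each $ij\in E$ and $r,r'\in\{1,\dots,q\}$, create a customer $k$ who accepts $i$ and $j$, prefers $i$, and has reservation prices $r$ and $r'$ for them. On the face where all products are offered, with prices $a_i$, we have

$$\mathbf 1[a_i\le r,\ a_j\le r']=\mathbf 1[a_j\le r']-x_j^k.$$

By taking differences, every function of two prices is affine in $(v,x)$. Adding a constant coordinate $a_{n+1}=0$, the face maps onto $\mathrm{DP}(n+1,q)$. Theorem 4.2 gives the bound $q^{n-1-o(1)}$. $\square$

The same instances limit how far the number of binary variables in [7] can be reduced.

**Corollary 4.5.** *Fix $n\ge3$ and take the instances of Theorem 2.1(a). Consider a mixed-integer linear program with $s$ inequalities and $d$ binary variables, all other variables being continuous. Suppose that the $(v,x)$-projections of its feasible solutions have convex hull $P_E$, or that those of its optimal solutions have convex hull $P^*$. Then*

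$$2^d(s+1)\ge N^{n-2-o(1)}.$$

*Conversely, every instance has such a formulation with $s=O(N^2)$ and $d=n\lceil\log_2(2N+1)\rceil$.*

*Proof.* In the case of $P^*$, first add the equation that fixes the objective at its optimal value. Then fix the binary variables in all possible ways and apply (F2).

For the converse, take (3ICM), whose variables $u_i^m$ indicate that $i$ sells out at price $b_i^m$. For fixed binary $v$ and $u$, its constraints reduce to the integral system of Proposition 3.1. The purchase variables can therefore be made continuous.

For each $i$, the quantities $u_i^m$, $v_i^m-u_i^m$ and $1-\sum_mv_i^m$ are nonnegative and add up to one. As in Vielma and Nemhauser [18], assign distinct binary words to these at most $2N+1$ quantities, and require the corresponding convex combination of words to be binary. This forces $v$ and $u$ to be binary. $\square$

## 5 Extension complexity of the difference polytope

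This section proves Theorem 4.2. We construct valid inequalities and a weight function that is negatively correlated with their slacks, but almost nonnegative on every rectangle.

### 5.1 Valid inequalities and a weight function

A *circulation* is a vector $\alpha\in\mathbb Z_q^E$ such that $\sum_e\alpha_e\Delta_ea=0$ for all $a\in\mathbb Z_q^n$. We write $\mathbb E$ for the uniform average over the pairs $(\alpha,a)$, where $\alpha$ is a circulation. A *rectangle* is a product set $X\times A$ of such pairs. Define the angles

$$\varphi_e=\frac{2\pi}{q}\,\alpha_e\Delta_ea+\frac{\pi}{|E|}\pmod{2\pi}.$$

They add up to $\pi$ modulo $2\pi$, so one of them is at distance at least $\pi/|E|$ from $2\pi\mathbb Z$. With $\gamma=1-\cos(\pi/|E|)$, it follows that

$$S(\alpha,a):=\sum_{e\in E}(1-\cos\varphi_e)-\gamma\ \in\ [0,2|E|].\tag{5}$$

For fixed $\alpha$, this is the slack of a valid linear inequality for $\mathrm{DP}(n,q)$.

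Call $F\subseteq E$ *connected* or *disconnected* according to the graph $(\{1,\dots,n\},F)$, and let $\kappa(F)$ be its number of components. We repeatedly use that the complement of a disconnected set is connected.

Fix an integer $L\ge2|E|/\gamma$ and assume $q>2L$. Let $\mathcal T$ be the set of vectors $t\in\mathbb Z^E$ with disconnected support and $|t_e|<L$ for all $e$. Its size does not depend on $q$. Put

$$\chi_t=\exp\Big(\mathrm i\sum_et_e\varphi_e\Big),\qquad w_t=\prod_e\Big(1-\frac{|t_e|}{L}\Big),\qquad W=\sum_{t\in\mathcal T}w_t\chi_t.$$

The function $W$ is real, because $\mathcal T=-\mathcal T$. For a disconnected set $F$, let $\mathcal T_F$ consist of the $t\in\mathcal T$ whose support is not contained in $F$. The remaining terms of $W$ add up to

$$\prod_{e\in F}\ \sum_{|r|<L}\Big(1-\frac{|r|}L\Big)\exp(\mathrm ir\varphi_e).$$

This is a product of Fejér kernels, so it is nonnegative. Therefore

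$$W\ge\sum_{t\in\mathcal T_F}w_t\chi_t.\tag{6}$$

**Proposition 5.1.** *As $q\to\infty$, $\mathbb E[WS]\le-\gamma/2+o(1)$.*

*Proof.* Let $t\in\mathbb Z^E$ be nonconstant modulo $q$. Averaging over $a$ shows that $|\mathbb E\chi_t|$ is the probability that $(t_e\alpha_e)_e$ is a circulation. Some triangle carries two different values of $t$, and a unit circulation around it fails this linear condition. Hence $|\mathbb E\chi_t|\le1/q$.

The only constant vector in $\mathcal T$ is zero, so $\mathbb EW=1+o(1)$.

Let $\mathbf 1_e$ be the unit vector of $e$. Since $n\ge3$, the set $\{e\}$ is disconnected and $E\setminus\{e\}$ is connected. Thus the only $t\in\mathcal T$ for which $t+\mathbf 1_e$ is constant is $t=-\mathbf 1_e$. As $q>2L$, being constant modulo $q$ is the same as being constant for these vectors. It follows that $\mathbb E[W\cos\varphi_e]=1-1/L+o(1)$. Hence

$$\mathbb E[WS]=|E|/L-\gamma+o(1)\le-\gamma/2+o(1).\qquad\square$$

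### 5.2 Ranks of the associated bilinear forms

Let $F$ be disconnected. An *$F$-block* is a nonempty set of pairs $(\alpha,a)$ obtained by prescribing $\alpha_e$ and $\Delta_ea$ for all $e\in F$. It has the form $\Gamma=X_0\times A_0$, where:

- $X_0$ is a coset of the space $Z_F$ of circulations that vanish on $F$;
- $A_0$ is a coset of the space $C_F$ of vectors that are constant on each component of $F$.

Note that $\dim C_F=\kappa(F)$. We write $\mathbb E_\Gamma$ for the uniform average over $\Gamma$.

For $t\in\mathcal T_F$, let $r_t$ be the rank of the bilinear form

$$B_t(\beta,p)=\sum_et_e\beta_e\Delta_ep,\qquad \beta\in Z_F,\ p\in C_F.$$

After choosing an origin in $\Gamma$, the function $\chi_t$ equals $\exp(2\pi\mathrm iB_t/q)$ times two factors of modulus one, depending only on $\alpha$ and only on $a$, respectively. Consequently, for functions $f$ on $X_0$ and $g$ on $A_0$,

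$$\big|\mathbb E_\Gamma[f(\alpha)g(a)\chi_t]\big|\le q^{-r_t/2}\,\|f\|_2\,\|g\|_2,\tag{7}$$

where the norms refer to the uniform probability measures. This is Lindsey's inequality. To verify it, absorb the two factors into $f$ and $g$, and average these over the cosets of the two kernels of $B_t$. Then apply Cauchy–Schwarz and Parseval on $\mathbb Z_q^{r_t}$.

**Proposition 5.2.** *Let $F$ be disconnected and $t\in\mathcal T_F$. At least one of the following holds:*

*(i) $r_t\ge\kappa(F)-2$;*

*(ii) there is a disconnected set $F_t\supsetneq F$ such that $t$ is constant on $E\setminus F_t$ and $r_t\ge\kappa(F)-\kappa(F_t)$.*

*Proof.* The connected set $E\setminus F$ meets the support of $t$ but is not contained in it. Hence $t$ is not constant on $E\setminus F$. Let $G_\tau=\{e\notin F:t_e=\tau\}$. Since $q>2L$, these level sets are the same over $\mathbb Z$ and over $\mathbb Z_q$.

A vector $p\in C_F$ lies in the kernel of $B_t$ if and only if $(t_e\Delta_ep)_{e\notin F}$ is orthogonal to all circulations supported on $E\setminus F$. Equivalently, there is $p'\in\mathbb Z_q^n$ with

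$$\Delta_ep'=t_e\Delta_ep\qquad\forall e\notin F.\tag{8}$$

Suppose first that $F_t:=E\setminus G_\tau$ is disconnected for some $\tau$. Then $F_t\supsetneq F$ and $G_\tau$ is connected. By (8), $p'-\tau p$ is constant, so $(t_e-\tau)\Delta_ep=0$ for all $e\notin F$. The kernel is therefore contained in $C_{F_t}$, and (ii) holds.

Suppose now that no such $\tau$ exists. If the kernel contains only constant vectors, then (i) holds. Otherwise, take a nonconstant $p$ in it and consider the points $Q_i=(p_i,p_i')\in\mathbb Z_q^2$. Each difference $Q_i-Q_j$ lies on a prescribed line $\ell_{ij}$ through the origin. This line is vertical if $ij\in F$, and has slope $t_{ij}$ otherwise.

If all the points were collinear, their line would have a finite slope $\tau$, because $p$ is not constant. Every pair with $p_i\ne p_j$ would then belong to $G_\tau$. This would make $E\setminus G_\tau$ disconnected, a contradiction. So we may assume that $Q_1,Q_2,Q_3$ are not collinear.

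Let $Q'$ be the configuration of any other kernel vector. Both $Q_1'-Q_2'$ and $Q_1-Q_2\neq0$ lie on $\ell_{12}$. After subtracting a multiple of $Q$, we may therefore assume $Q'_1=Q'_2$. Then

$$Q_3'-Q_1'\in\ell_{13}\cap\ell_{23}=\{0\}.$$

For $i>3$, the lines $\ell_{1i},\ell_{2i},\ell_{3i}$ are not all equal, since otherwise $Q_1,Q_2,Q_3$ would be collinear. They all contain $Q_i'-Q_1'$, so $Q_i'=Q_1'$. The kernel is thus spanned by $p$ and the all-ones vector, and (i) holds. $\square$

### 5.3 The weight of a rectangle

**Proposition 5.3.** *Fix $\eta>0$. For every disconnected $F$, every $F$-block $\Gamma$ and every rectangle $R\subseteq\Gamma$,*

$$\mathbb E_\Gamma[\mathbf 1_R\,(W+\eta)]\ge-q^{2-\kappa(F)}(\log q)^{O(1)},$$

*where the implicit constant depends only on $n$ and $\eta$.*

*Proof.* We use induction on $|E\setminus F|$, for all $\eta$ at once. We say that $t\in\mathcal T_F$ has type (ii) if alternative (ii) of Proposition 5.2 holds, and type (i) otherwise. If $F$ is a maximal disconnected set, type (ii) does not occur, so the argument below also covers the base case.

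Let $R=X\times A$ be nonempty. Let $\mu_X$ and $\mu_A$ be the densities of $X$ in $X_0$ and of $A$ in $A_0$, and put $\mu=\mu_X\mu_A$.

For $t$ of type (ii), divide $X_0$ into classes according to $(\alpha_e)_{e\in F_t}$, and $A_0$ according to $(\Delta_ea)_{e\in F_t}$. On each side the classes have equal size. Their products are the $F_t$-blocks inside $\Gamma$. The function $\chi_t$ is constant on each of these blocks, because $t$ is constant outside $F_t$ and the angles add up to $\pi$.

For $\alpha\in X$, let $\xi_t(\alpha)$ be the density of $X$ in the class of $\alpha$, rounded up to a power of two. Define $\zeta_t(a)$ for $a\in A$ in the same way. Each of these functions takes $O(\log q)$ values. We can therefore partition $R$ into $J\le(\log q)^{O(1)}$ rectangles on which all the $\xi_t$ and $\zeta_t$ are constant.

Put $\varepsilon=\eta/(2J|\mathcal T|)$ and consider one such rectangle $R'=X'\times A'$. We claim that

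$$\mathbb E_\Gamma[\mathbf 1_{R'}(W+\eta/2)]\ge-|\mathcal T|\varepsilon\mu-q^{2-\kappa(F)}(\log q)^{O(1)}.\tag{9}$$

*Case 1: $\xi_t\zeta_t>\varepsilon^2\mu q^{r_t}$ for some $t$ of type (ii).* The set $X$ has density at least $\xi_t/2$ in each class that meets $X'$. Hence at most a fraction $2\mu_X/\xi_t$ of the classes meet $X'$, and similarly for $A'$. The fraction of the $F_t$-blocks of $\Gamma$ that meet $R'$ is thus at most

$$\frac{4\mu}{\xi_t\zeta_t}\le4\varepsilon^{-2}q^{-r_t}\le4\varepsilon^{-2}q^{\kappa(F_t)-\kappa(F)}.$$

Each such block intersects $R'$ in a rectangle. By the induction hypothesis with $\eta/2$, the average of $\mathbf 1_{R'}(W+\eta/2)$ over the block is at least $-q^{2-\kappa(F_t)}(\log q)^{O(1)}$. The other blocks contribute zero. Since $\varepsilon^{-1}\le(\log q)^{O(1)}$, this proves (9).

*Case 2: $\xi_t\zeta_t\le\varepsilon^2\mu q^{r_t}$ for all $t$ of type (ii).* For such a $t$, let $f$ and $g$ be the averages of $\mathbf 1_{X'}$ and $\mathbf 1_{A'}$ over the classes. We have $0\le f\le\xi_t$, and the mean of $f$ is at most $\mu_X$. Hence $\|f\|_2^2\le\xi_t\mu_X$, and likewise $\|g\|_2^2\le\zeta_t\mu_A$. As $\chi_t$ is constant on $F_t$-blocks, (7) gives

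$$|\mathbb E_\Gamma[\mathbf 1_{R'}\chi_t]|=|\mathbb E_\Gamma[fg\chi_t]|\le\sqrt{q^{-r_t}\xi_t\zeta_t\mu}\le\varepsilon\mu.$$

For $t$ of type (i), we apply (7) directly to the indicator functions:

$$|\mathbb E_\Gamma[\mathbf 1_{R'}\chi_t]|\le\sqrt{\mu\,q^{2-\kappa(F)}}\le\varepsilon\mu+\varepsilon^{-1}q^{2-\kappa(F)}.$$

Since $0<w_t\le1$, inequality (6) now yields (9).

Finally, add (9) over the $J$ rectangles. The first terms on the right add up to $-\eta\mu/2$. This is compensated by replacing $\eta/2$ with $\eta$ on the left. $\square$

*Proof of Theorem 4.2.* Let $s=\operatorname{xc}(\mathrm{DP}(n,q))$ and $\eta=\gamma/(8|E|)$. By (5) and Proposition 5.1,

$$\mathbb E[(W+\eta)S]\le-\gamma/4+o(1).$$

By (F3), $S$ is a sum of at most $s+1$ products $f(\alpha)g(a)$ of nonnegative functions. Each satisfies $\max f\cdot\max g\le2|E|$, and

$$f(\alpha)g(a)=\int_0^{\max f}\!\!\int_0^{\max g}\mathbf 1[f(\alpha)>\lambda]\,\mathbf 1[g(a)>\lambda']\,d\lambda'\,d\lambda.$$

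The integrand is the indicator function of a rectangle. Proposition 5.3 with $F=\emptyset$, for which $\kappa(F)=n$, gives

$$\mathbb E[(W+\eta)S]\ge-2|E|(s+1)\,q^{2-n}(\log q)^{O(1)}.$$

Comparing the two bounds, we obtain $s\ge q^{n-2}/(\log q)^{O(1)}$. $\square$

## 6 Conclusions

For a fixed number $n\ge3$ of products, we have located the worst-case exponent of the CRPP with envy between $n-2$ and $n+1$. This is about twice the exponent under unlimited supply, and it exceeds that of the envy-free version for $n\ge10$. The difference comes from the freedom to choose which customers receive a sold-out product. It persists whatever valid inequalities and auxiliary variables are used.

These results concern exact descriptions of convex hulls. They do not bound the time needed to find one optimal solution, and they do not cover formulations that discard some of the optimal solutions. The constants hidden in the lower bounds also grow quickly with $n$.

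Two questions remain open for the envy-free version. The first is to determine its exponent between $n/2$ and $3n/4$, up to an additive constant. The second is whether Proposition 3.5 extends to the revenue variables, as the bound for unlimited supply does.
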